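# EXACT N-CONVEX REGRESSION IN NEARLY LINEAR EXPECTED TIME FOR FIXED N AND POLYNOMIAL MESH RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be the cone of $N$-convex functions on $q$ points of the real line, with $N$ fixed. For $N=1$ the orthogonal projection $P_h(y_0)$ can be found in $O(q)$ operations by pooling adjacent violators. We give a randomized algorithm that computes $P_h(y_0)$ exactly, for every $N$ and every real $y_0$, in an expected number $O(q\log^3q\,\log(q\Gamma))$ of arithmetic operations. Here $\Gamma$ is the ratio of the largest to the smallest gap between consecutive points. If $\Gamma$ is polynomially bounded, in particular if the points are equally spaced, the count is $O(q\log^4q)$. No nondegeneracy is assumed. The same bound holds for $\ell_1$ trend filtering, and for weighted problems when $\Gamma$ also bounds the ratio of the weights. The proof rests on a discrete form of Rolle's theorem, which shows that wherever the active constraints are hard to identify, the solution can be predicted from local information.

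**Key words.** best approximation from polyhedra, convex regression, trend filtering, Dykstra's algorithm, finite termination

**AMS subject classifications.** Primary, 90C20; Secondary, 41A29, 62G08, 65Y20

## 1. Introduction.

Let $t_1<\cdots<t_q$, let $1\le N<q$, and let $h\subset\Re^q$ be the cone of functions on these points whose $N$th divided differences are nonnegative. Given $y_0\in\Re^q$, the projection $P_h(y_0)$ is called the $N$-convex regression of $y_0$. The cone is the intersection of $n=q-N$ closed half spaces, so Dykstra's algorithm [10] applies. Indeed, Hildreth [14] devised the half space form of that algorithm for the case $N=2$. By a theorem of Deutsch and Hundal [7], the iterates satisfy $\|y_m-P_h(y_0)\|\le\rho c^m$ with $c<1$.

Perkins [17] replaced this estimate, whose constant $\rho$ is not explicit, by a computable one. He also showed that projecting a sufficiently late iterate onto the intersection of the active hyperplanes gives $P_h(y_0)$ itself, and he took $N$-convex regression as his application. The iterate at which this is guaranteed depends on the smallest nonzero slack at the solution, which the data can make arbitrarily small. The cost of the exact projection is therefore left unbounded.

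For $N=1$ that cost is $O(q)$, by pooling adjacent violators [3]. For $N\ge2$ we know of no earlier exact method with a subquadratic worst-case bound, even for equally spaced points. We show that, for fixed $N$ and polynomial mesh ratio, the linear bound holds up to logarithmic factors.

Let $(\Delta y)_i=y_{i+1}-y_i$, and consider any matrix
$$A=D_N\Delta D_{N-1}\Delta\cdots D_1\Delta D_0, \tag{1.1}$$
where $D_k$ is a positive diagonal matrix of order $q-k$ whose largest diagonal entry is at most $\Gamma$ times its smallest. Given $f\in\Re^n$ and nonempty closed intervals $[l_i,u_i]\subset\Re$, possibly unbounded, we solve
$$\min_{y\in\Re^q}\ \tfrac12\|y-y_0\|^2+\sum_{i=1}^n\ \sup_{l_i\le\lambda_i\le u_i}\lambda_i(Ay-f)_i. \tag{1.2}$$
The intervals $[0,\infty)$ give the projection onto $\{y\mid Ay\le f\}$. Bounded symmetric intervals, with $f=0$, give trend filtering [16, 20]. Theorem 3.4 states that (1.2) can be solved exactly in an expected number
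$$O\bigl(q\log^3q\,\log(q\Gamma)\bigr) \tag{1.3}$$
of operations, whatever $y_0$, $f$, $l$, and $u$ may be. An operation is an exact addition, subtraction, multiplication, division, or comparison of reals, a manipulation of an index, or the drawing of a random bit. Constants in $O(\cdot)$ depend only on $N$. Randomness affects the running time and never the answer.

In section 2 we reduce (1.2) to approximate problems whose expected total size is $O(q\log q)$ and whose relative accuracy is a fixed power of $1/(q\Gamma)$. As in [17], an error bound certifies the status of constraints, and a linear system finishes the computation. Constraints are settled one scale at a time, following Tardos [19]. There may be as many scales as constraints, so we cannot afford to examine the whole problem at each scale. The new observation is that constraints which are too close to degenerate to be settled determine the solution near them, and so allow the problem to be cut apart. This comes from a quantitative form of the classical counting of zeros of splines [18]. The cuts are placed on a randomly shifted dyadic grid, a device familiar from [1]. Section 3 solves the approximate problems, proves (1.3), and gives the applications.

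Several other approaches are available. Active set methods such as [12] are finite; see the survey [8]. Dykstra's algorithm is cheap per step, but on general polyhedra it can stall for arbitrarily long [2]. For $N=1$, trend filtering has a linear time algorithm [15]. Box-constrained quadratic programs on forests, even nonconvex ones, can be solved in quadratic time [6], which again covers only $N=1$. Tardos's theorem was extended to quadratic objectives by Granot and Skorin-Kapov [11], by Végh [21] for network flows, and by Cui, Li, and Miao [5] for separable objectives with integer constraint matrices. The last result gives a strongly polynomial algorithm for equally spaced points with arbitrary weights.

The closest results in running time are the interior point methods for small treewidth of Dong, Lee, and Ye [9] and Gu, Song, and Zhang [13]. They reach accuracy $\varepsilon$ in time nearly proportional to $q\log(1/\varepsilon)$. The usual ways of making such a method exact lose a factor of order $q$. Rounding based on Cramer's rule calls for that many digits, even for small integer data, and variable fixing guarantees only one settled constraint per solve.

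## 2. Definitions, lemmas, and the exact algorithm.

Norms are Euclidean unless marked otherwise. Put $G=AA^{\mathrm T}$, $d=f-Ay_0$, and $s(\lambda)=G\lambda+d$. Let $\lambda^*$ be the solution of
$$\min\{\tfrac12\lambda^{\mathrm T}G\lambda+d^{\mathrm T}\lambda\mid l\le\lambda\le u\}, \tag{2.1}$$
and let $s^*=s(\lambda^*)$. Among feasible vectors, $\lambda^*$ is characterized by
$$s_i^*>0\ \Rightarrow\ \lambda_i^*=l_i,\qquad s_i^*<0\ \Rightarrow\ \lambda^*_i=u_i. \tag{2.2}$$
For $y=y_0-A^{\mathrm T}\lambda^*$ we have $Ay-f=-s^*$. Thus (2.2) says that $\lambda^*$ attains the suprema in (1.2), and it follows that $y$ solves (1.2).

Multiplying $G$ and $d$ by a common positive constant does not change $\lambda^*$. We may therefore assume that the diagonal entries of each $D_k$ lie in $[1/(2\Gamma),1/2]$. Set
$$\kappa=(2q\Gamma)^{2N+2},\qquad b=2N,\qquad w=(2N+1)(4N+1).$$
We use $\kappa\ge 8q$ without further comment. The matrix $G$ has bandwidth $N$, meaning that $G_{ij}=0$ for $|i-j|>N$.

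LEMMA 2.1. *The eigenvalues of $G$ lie in $[1/\kappa,1]$. For any symmetric matrix with this property, changing $d$ by a vector $e$ changes the solution of* (2.1) *by at most $\kappa\|e\|$.*

*Proof.* We have $\|\Delta\|\le2$. Also $\|\Delta^{\mathrm T}z\|\ge\|z\|/q$, because the entries of $-z$ are partial sums of those of $\Delta^{\mathrm T}z$. This proves the first assertion. If $z$ is the change in the solution, adding the two variational inequalities gives $z^{\mathrm T}Gz\le-e^{\mathrm T}z$, which proves the second. □

Apart from the bandwidth and the eigenvalues, the next lemma is all that we need from (1.1).

LEMMA 2.2. *Let $z\in\Re^n$, let $\tau\ge0$, and let $I$ be an interval of indices on which $z_i(Gz)_i=0$. Suppose that at least $4N$ indices of $I$ satisfy*
$$z_i=0\quad\text{and}\quad|(Gz)_i|\le\tau. \tag{2.3}$$
*Then $I$ contains $N$ consecutive indices at which $|z_i|\le\kappa\tau$.*

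*Proof.* An *alternation* of a vector $x$ is a sequence $i_1<\cdots<i_r$ such that, for one choice of sign, the *amplitudes* $a_j=\pm(-1)^jx_{i_j}$ are all nonnegative. The sum of $\Delta x$ over $[i_j,i_{j+1})$ is $x_{i_{j+1}}-x_{i_j}$. Choosing an extreme term of each sum gives an alternation of $\Delta x$ of length $r-1$, with amplitudes at least $(a_j+a_{j+1})/q$. The same holds for $\Delta^{\mathrm T}x$, using $(i_j,i_{j+1}]$. In both cases the new indices lie in $[i_1,i_r]$.

The matrix $G$ is a product of $2N$ such differences and $2N+2$ diagonal matrices $D_k$. Hence an alternation of $z$ of length $r>2N$ yields an alternation of $Gz$ of length $r-2N$, lying in $[i_1,i_r]$, whose $j$th amplitude is at least
$$\kappa^{-1}\max(a_j,\ldots,a_{j+2N}). \tag{2.4}$$

Call $i\in I$ *large* if $|z_i|>\kappa\tau$, and suppose that every $N$ consecutive indices of $I$ include a large one. Let $I'$ extend from the first large index to the last, and let $Z$ be the number of zeros of $z$ in $I'$. At most $2N-2$ indices of $I$ lie outside $I'$, so at least $2N+2$ indices of $I'$ satisfy (2.3). An index of $I'$ with $|(Gz)_i|>\tau$ is a zero of $z$ that does not satisfy (2.3). There are therefore at most $Z-2N-2$ such indices.

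We now build an alternation of $z$, beginning with the first large index. Let $i<i'$ be consecutive large indices with $k$ zeros between them, so that $k<N$. If the sign of $z_{i'}$ is $(-1)^{k+1}$ times that of $z_i$, append the $k$ zeros and $i'$. Otherwise append $k-1$ of the zeros and $i'$ when $k\ge1$, and nothing when $k=0$. In each case the alternation grows by at least $k$ and ends at a large entry having the sign of $z_{i'}$.

The final length is at least $Z+1$, and every $N$ consecutive terms include a large one. By (2.4), at least $Z+1-2N$ indices of $I'$ have $|(Gz)_i|>\tau$. This is a contradiction. □

The algorithm alters the bounds $l$ and $u$, but always so that $\lambda^*$ remains the solution. An index $i$ is *fixed* if $l_i=u_i$, *free* if both bounds are infinite, and *open* otherwise. The *anchor* $c_i$ of an index that is not free is $l_i$ if this is finite, and $u_i$ otherwise. The *margin* of an open index is
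$$M_i=\max\{|\lambda_i^*-c_i|,\ |s_i^*|\},$$
and $M$ denotes the largest margin. The margins are unknown to the algorithm. Once no index is open, $\lambda^*$ is found from a banded linear system in $O(q)$ operations.

Let $R$ be the set of indices within $N$ of an open index. We eliminate the other variables by substituting the fixed ones and minimizing over the free ones. The result is the *reduced problem*, of the form (2.1) on $R$, with matrix $\hat G$ and gradient $\hat s(\lambda)$. Its solution and optimal gradient are the restrictions of $\lambda^*$ and $s^*$, and we keep those names for them. From now on, the distance between two elements of $R$ is the difference of their ranks in $R$.

LEMMA 2.3. *The matrix $\hat G$ has eigenvalues in $[1/\kappa,1]$ and bandwidth at most $b$. Any $w$ consecutive elements of $R$ include at least $4N$ open indices. When an open index becomes fixed or free, the reduced problem changes only within distance $O(1)$ of it and can be updated in $O(1)$ arithmetic operations.*

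*Proof.* The eigenvalue bounds are inherited by principal submatrices and Schur complements. Two maximal runs of eliminated indices are separated by at least $2N+1$ retained indices, so $G$ does not couple them. Eliminating a run affects only the $N$ retained indices on either side. This gives the bandwidth.

Among $w$ consecutive elements, each of the middle $w-2N$ is within $N$ of an open index that is also among the $w$. Hence there are at least $(w-2N)/(2N+1)\ge4N$ open indices. Finally, when an index ceases to be open, only elements within $N$ of it can leave $R$, and their elimination is local because $\hat G$ is banded. □

For $j\in R$, let $W_j$ be the set of elements of $R$ within distance $w$ of $j$.

LEMMA 2.4. *Let $z\in\Re^R$. Suppose that, for $i\in W_j$, we have $z_i=0$ if $i$ is not free, $(\hat Gz)_i=0$ if $i$ is free, and $|(\hat Gz)_i|\le\tau$ if $i$ is open. Then $|z_j|\le\kappa^3\tau$.*

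*Proof.* Extend $z$ to $\Re^n$ so that $z_i=0$ at the eliminated fixed indices and $(Gz)_i=0$ at the eliminated free ones. Then $Gz$ agrees with $\hat Gz$ on $R$.

If $W_j$ has $w$ elements to the left of $j$, apply Lemma 2.2 to the interval of $\{1,\ldots,n\}$ that they span. This gives a run of $N$ indices with $|z_i|\le\kappa\tau$. Do the same on the right. Let $J$ be the interval containing $j$ that lies strictly between the two runs. On a side with fewer than $w$ elements, let $J$ extend to $1$ or to $n$ instead.

Now $z_i(Gz)_i=0$ throughout $J$, and the only outside entries that $G$ couples to $J$ belong to the runs. Therefore
$$\kappa^{-1}\|z_J\|^2\le z_J^{\mathrm T}G_{JJ}z_J\le\|z_J\|\sqrt{2N}\,\kappa\tau .$$
Since $\sqrt{2N}\le\kappa$, the lemma follows. □

Lemma 2.4 assumes nothing about $z$ outside $W_j$. This permits a local prediction of $\lambda_j^*$. Consider the least squares problem
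$$\begin{aligned}&\text{minimize}\quad\sum_{i\in W_j,\ i\text{ open}}\hat s_i(\lambda)^2\\ &\text{subject to}\quad\lambda_i=c_i\ \ (i\in W_j\text{ not free}),\qquad \hat s_i(\lambda)=0\ \ (i\in W_j\text{ free}).\end{aligned} \tag{2.5}$$
It involves only the $O(1)$ variables within distance $w+b$ of $j$, and those outside $W_j$ are unrestricted. It is feasible because $\hat G$ is positive definite. By Lemma 2.4 with $\tau=0$, all of its minimizers have the same $j$th entry, which we call $\bar\lambda_j$. These entries form a feasible vector $\bar\lambda\in\Re^R$, with $\bar\lambda_j=c_j$ whenever $j$ is not free.

LEMMA 2.5. *If every open index in $W_j$ has margin at most $\tau$, then $|\bar\lambda_j-\lambda_j^*|\le\kappa^5\tau$.*

*Proof.* Starting from $\lambda^*$, move the open entries in $W_j$ to their anchors. Then adjust the free entries in $W_j$ to restore the equations $\hat s_i=0$. The resulting vector $\lambda'$ is feasible for (2.5), and $\|\lambda'-\lambda^*\|\le2\kappa\sqrt q\,\tau$.

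The objective of (2.5) is thus at most $(3\kappa\sqrt q\,\tau)^2$ at $\lambda'$, and hence also at a minimizer. Applying Lemma 2.4 to the difference of these two vectors gives
$$|\bar\lambda_j-\lambda_j^*|\le(6\kappa^4+2\kappa)\sqrt q\,\tau\le\kappa^5\tau.\qquad\square$$

Define the *defect* by $\delta_j=0$ for fixed $j$ and $\delta_j=|\hat s_j(\bar\lambda)|$ otherwise. Let $\delta=\max_{j\in R}\delta_j$. This computable number locates the scale of the largest margin.

LEMMA 2.6. *If every open index within distance $w+b$ of $j$ has margin at most $\tau$, then $\delta_j\le\kappa^6\tau$. Moreover,*
$$\kappa^{-6}\delta\le M\le\kappa^2\delta. \tag{2.6}$$

*Proof.* The rows of $\hat G$ have norm at most one. If $j$ is not fixed, then $|s_j^*|\le\tau$, and Lemma 2.5 gives $\delta_j\le\tau+\sqrt q\,\kappa^5\tau\le\kappa^6\tau$. This also proves the left inequality in (2.6).

Subtracting $\hat s_j(\bar\lambda)$ from the linear term at each index that is not fixed makes $\bar\lambda$ optimal. By Lemma 2.1, $\|\bar\lambda-\lambda^*\|\le\kappa\sqrt q\,\delta$. Hence $M\le(1+\kappa\sqrt q)\delta\le\kappa^2\delta$. □

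We can now describe the algorithm. For an interval $B$ of $R$, let $\lambda^B$ be the solution of the reduced problem in the variables of $B$, with all other variables held at $\bar\lambda$. The *rim* of $B$ consists of its elements within distance $b$ of $R\setminus B$. To *test* $B$ is to compute a vector $\tilde\lambda^B$ with $\|\tilde\lambda^B-\lambda^B\|\le\varepsilon$, for the tolerance $\varepsilon$ given below. The test *fails* if $|\tilde\lambda_j^B-\bar\lambda_j|>2\varepsilon$ for some $j$ in the rim.

While there is an open index and $\delta>0$, perform the following *phase*.

1. Put $\varepsilon=\kappa^{-10}\delta$ and $\rho=\kappa^2\varepsilon$. Let $L=\lceil\log_2|R|\rceil$, and draw $\sigma$ uniformly from $\{0,\ldots,2^L-1\}$. Number the ranks in $R$ from zero. For $0\le r\le L+1$, the *blocks of level $r$* are the classes on which $\lfloor(\mathrm{rank}+\sigma)/2^r\rfloor$ is constant. They form a tree with root $R$.
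2. Mark each block $\{j\}$ of level zero with $\delta_j>\varepsilon$. Proceeding upward by levels, test every marked block, and mark its parent if the test fails.
3. Call a marked block *maximal* if it has no marked ancestor. Let $\tilde\lambda$ equal $\tilde\lambda^B$ on each maximal block $B$, and $\bar\lambda$ elsewhere.
4. Examine each open $j$ in a maximal block. If $\hat s_j(\tilde\lambda)>\rho$, fix $j$ at $l_j$. If $\hat s_j(\tilde\lambda)<-\rho$, fix $j$ at $u_j$. Otherwise delete each finite bound of $j$ that is farther than $\rho$ from $\tilde\lambda_j$. When all decisions have been made, update the reduced problem, $\bar\lambda$, and the defects.

If the phases end with $\delta=0$, then $M=0$ by (2.6), and we fix the remaining open indices at their anchors. Finally, we solve the linear system for the free variables.

LEMMA 2.7. *In every phase $\|\tilde\lambda-\lambda^*\|\le\rho$. Step 4 preserves the solution, and every margin after it is at most $M/\kappa$.*

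*Proof.* The maximal blocks are disjoint. None of them fails, since the parent of a failing block is marked and the root has an empty rim. Let $\lambda^\circ$ equal $\lambda^B$ on each maximal block $B$, and $\bar\lambda$ elsewhere. On the rims of these blocks, $|\lambda^\circ_i-\bar\lambda_i|\le3\varepsilon$.

If $j$ lies in a maximal block $B$, then $\hat s_j(\lambda^\circ)$ differs from the corresponding optimal gradient for $B$ only through the rims of other blocks. The difference is at most $3\sqrt q\,\varepsilon$. If $j$ lies in no maximal block and is not fixed, then
$$|\hat s_j(\lambda^\circ)|\le\delta_j+3\sqrt q\,\varepsilon\le4\sqrt q\,\varepsilon. \tag{2.7}$$
Thus $\lambda^\circ$ becomes optimal after a change of norm at most $4q\varepsilon$ in the linear term. By Lemma 2.1, $\|\lambda^\circ-\lambda^*\|\le4q\kappa\varepsilon$. Adding $\|\tilde\lambda-\lambda^\circ\|\le\sqrt q\,\varepsilon$ proves the first assertion.

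It follows that $\|\hat s(\tilde\lambda)-s^*\|\le\rho$. By (2.2), step 4 fixes variables only at their optimal values and deletes only inactive bounds. The solution is therefore unchanged.

An index that is examined and remains open has margin at most $2\rho$, whichever bound is now its anchor. An open index that is not examined has $\lambda_j^\circ=c_j$ and satisfies (2.7), so its margin is also at most $2\rho$. By (2.6), $2\rho=2\kappa^{-8}\delta\le M/\kappa$. □

Call an open index *significant* in a phase if its margin at the start of that phase exceeds $\kappa^{-7}\varepsilon$. The work in a phase is governed by the number of such indices.

LEMMA 2.8. *If a phase has $k$ significant indices, the expected total size of its marked blocks is $O(k\log q)$.*

*Proof.* By Lemma 2.6, a marked block of level zero lies within distance $w+b$ of a significant index. There are $O(k)$ such blocks.

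A *cut* is a gap between consecutive elements of $R$. Call it *bad* if a significant index occurs among the $w+b$ elements to its left or the $w+b$ elements to its right. There are at most $2(w+b)k$ bad cuts, and they do not depend on $\sigma$.

Suppose that no cut bounding $B$ is bad. By Lemma 2.5, $|\bar\lambda_j-\lambda^*_j|\le\kappa^{-2}\varepsilon$ on the rim of $B$ and at all outside elements coupled to $B$. If the outside variables were held at $\lambda^*$, the solution on $B$ would be $\lambda_B^*$. Lemma 2.1 therefore gives $\|\lambda^B-\lambda^*_B\|\le\sqrt q\,\varepsilon/\kappa$. Hence $|\lambda^B_j-\bar\lambda_j|\le\varepsilon$ on the rim, and $B$ does not fail.

For $r\le L$, a given cut separates two blocks of level $r$ with probability $2^{-r}$. In that event it accounts for at most two failures, and each of them marks a block of size at most $2^{r+1}$. The expected total size marked at level $r+1$ is thus at most $8(w+b)k$. Summing over the levels completes the proof. □

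THEOREM 2.9. *For every outcome of the random choices, the algorithm returns $\lambda^*$ after at most $2n$ phases. The expected total size of all tested blocks is $O(q\log q)$. Apart from the computation of the vectors $\tilde\lambda^B$, the expected number of operations is $O(q\log^2q)$.*

*Proof.* There are at most $2n$ finite bounds. Each has a margin that does not change while it serves as an anchor. By Lemma 2.7, each phase either deletes an anchor of largest margin or fixes its index. This proves the first assertion.

If an anchor of margin $M_i$ is significant in a phase, then (2.6) gives
$$\kappa^{-19}M\le\kappa^{-17}\delta<M_i\le M.$$
Since $M$ falls by a factor of at least $\kappa$ in every phase, this happens in at most $19$ phases. The numbers $k$ of Lemma 2.8 thus sum to at most $38n$ on every run. Applying that lemma to each phase, conditionally on the earlier ones, proves the second assertion.

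For the bookkeeping, use a balanced binary tree on $\{1,\ldots,n\}$. Each node records the number of elements of $R$ and the largest defect below it. Finding a rank, finding an element of given rank, and reporting an index with $\delta_j>\varepsilon$ each cost $O(\log q)$. Unmarked blocks are never formed, and $\tilde\lambda$ is stored only on maximal blocks.

By Lemma 2.3 and the locality of (2.5), changing the bounds of one index changes $O(1)$ predictions and defects, at a cost of $O(\log q)$. There are at most $2n$ such changes. The initial reduced problem is built in the same way, by treating all indices as open and then declaring the fixed and free ones in turn. □

## 3. Implementation, operation count, and applications.

It remains to test a block in nearly linear time. Approximate solvers of this speed are known [9, 13]. We give a deterministic version for banded problems, so that the proof is complete and the logarithmic factors are explicit. The potential function comes from Cohen, Lee, and Song [4], and the implicit storage of iterates in a tree follows the idea of [9].

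Substitute the fixed variables of the block. If any variables remain, we have a problem of the form (2.1) in $m$ variables, for which we again write $G$, $s$, and $\lambda^*$. The matrix has bandwidth at most $b$ and eigenvalues in $[1/\kappa,1]$, and $l_i<u_i$ for all $i$. We know a feasible $\bar\lambda$ with $\|s(\bar\lambda)\|_\infty\le\delta$.

By Lemma 2.1, $\|\lambda^*-\bar\lambda\|\le r$, where $r=\kappa m\delta$. We may therefore intersect each interval $[l_i,u_i]$ with $[\bar\lambda_i-r,\bar\lambda_i+r]$. Let $x\in\Re^{2m}$ list the slacks $\lambda_i-l_i$ and $u_i-\lambda_i$. Then $x$ is $E\lambda$ plus a constant, where each row of $E$ is a signed coordinate vector.

We maintain $x>0$, multipliers $v>0$ with $s(\lambda)=E^{\mathrm T}v$, and a number $\mu>0$. With $p=\lceil\log_2(64m)\rceil$, define
$$\omega_a=\frac{x_av_a}{\mu},\qquad\psi_a=\omega_a^p+\omega_a^{-p},\qquad\chi_a=\omega_a^p-\omega_a^{-p},\qquad\Psi=\sum_{a=1}^{2m}\psi_a.$$
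We shall keep $\Psi\le64m$, which implies $1/2\le\omega_a\le2$. If $x^*$ and $v^*$ are the optimal slacks and multipliers, then
$$\kappa^{-1}\|\lambda-\lambda^*\|^2\le(x-x^*)^{\mathrm T}(v-v^*)\le x^{\mathrm T}v\le4m\mu. \tag{3.1}$$

Start at the center of the box with $\mu=2pmr^2$. If the $i$th interval has half length $r_i$, give its lower and upper bounds the multipliers $\mu/r_i\pm s_i(\lambda)/2$. Since $r_i\le r$ and $|s_i(\lambda)|\le2mr$, we have $|\omega_a-1|\le1/(2p)$ and $\Psi\le8m$.

Put $H=\lceil\log_2(m+1)\rceil$, $\eta=c_0/p$, and $\alpha=\eta/H$, where $c_0>0$ is a sufficiently small absolute rational constant. Steps are computed from approximations $\bar x$ and $\bar v$ satisfying
$$|x_a/\bar x_a-1|\le2\eta,\qquad|v_a/\bar v_a-1|\le2\eta. \tag{3.2}$$
Let $\bar\omega$, $\bar\psi$, $\bar\chi$, and $\bar\Psi$ be formed from these approximations.

A *stage* repeats the following step while $\bar\Psi>18m$, and then divides $\mu$ by $1+1/p$. Choose an integer power of two, $t$, with $\alpha/2<t\|\bar\chi\|\le\alpha$. Add to $(\lambda,x,v)$ the solution $(\lambda',x',v')$ of
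$$x'=E\lambda',\qquad G\lambda'=E^{\mathrm T}v',\qquad\xi+\zeta=-t\bar\chi, \tag{3.3}$$
where $\xi_a=x_a'/\bar x_a$ and $\zeta_a=v_a'/\bar v_a$. Eliminating $x'$ and $v'$ gives a system for $\lambda'$ whose matrix is $G$ plus a positive diagonal matrix.

LEMMA 3.1. *Suppose that a stage begins with $\Psi\le64m$ and that* (3.2) *is maintained. Then every step has $\|(\xi,\zeta)\|\le3\alpha$, the stage has $O(\sqrt m\,H)$ steps, and $\Psi\le64m$ holds throughout and afterward.*

*Proof.* By (3.2), both $|\bar\psi_a-\psi_a|$ and $|\bar\chi_a-\chi_a|$ are $O(c_0)\psi_a$. For small $c_0$, the numbers $\Psi$ and $\bar\Psi$ agree within a factor $9/8$, and $1/3\le\bar\omega_a\le3$. A step is therefore taken only when $\Psi>16m$, and then $\|\psi\|>8\sqrt{2m}$. Since $\psi_a\le|\chi_a|+2$, we obtain
$$\|\bar\chi\|\ge\tfrac12\|\psi\|\ge4\sqrt m. \tag{3.4}$$

By (3.3), $\mu\sum\bar\omega_a\xi_a\zeta_a=\lambda'^{\mathrm T}G\lambda'\ge0$. Hence $\sum\bar\omega_a(\xi_a^2+\zeta_a^2)\le t^2\sum\bar\omega_a\bar\chi_a^2$, and
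$$\|(\xi,\zeta)\|\le3t\|\bar\chi\|\le3\alpha.$$
In particular, $x$ and $v$ remain positive.

The change in $\log\omega_a$ is $\theta_a=\xi_a+\zeta_a+O(\eta)(|\xi_a|+|\zeta_a|)$. Thus $\|\theta+t\bar\chi\|=O(\eta)t\|\bar\chi\|$ and $p|\theta_a|=O(c_0)$. Since $\psi_a=2\cosh(p\log\omega_a)$, Taylor's theorem and (3.4) bound the change in $\Psi$ from above by
$$p\chi^{\mathrm T}\theta+O(p^2)\|\psi\|\,\|\theta\|^2\le-(1-O(c_0))\,pt\|\bar\chi\|^2\le-p\alpha\sqrt m=-\frac{c_0\sqrt m}{H}.$$
So $\Psi$ decreases, and the bound on the number of steps follows. When the steps end, $\Psi\le\frac98\cdot18m$. The change of $\mu$ multiplies $\Psi$ by less than $3$, which leaves $\Psi\le64m$. □

LEMMA 3.2. *A stage can be carried out, with* (3.2) *maintained, in $O(mH)$ operations.*

*Proof.* Divide the variables into consecutive groups of $b$, the last possibly smaller. The system for $\lambda'$ is then block tridiagonal. Make the groups the nodes of a balanced binary search tree, which has at most $H$ levels. The subtree of a node $\nu$ covers an interval $J_\nu$ of variables, together with their slacks and multipliers.

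The *input* of a step at $\nu$ consists of $t$ and the values of $\lambda'$ on the at most two groups adjacent to $J_\nu$. The equations belonging to $J_\nu$ determine the step on $J_\nu$ as a linear function of this input. That function depends only on the approximations inside $J_\nu$. At $\nu$ we store:

- the linear maps from the input to the step on the group $\nu$ and on the first and last groups of $J_\nu$;
- the quadratic form in the input that equals $\|(\xi,\zeta)|_{J_\nu}\|^2$;
- the sums of $\bar\psi_a$ and $\bar\chi_a^2$ over $J_\nu$.

These data are obtained from those of the children in $O(1)$ operations. Indeed, substituting the children's maps into the block row of $\nu$ leaves a positive definite system of order at most $b$.

Each node also holds recorded values of $\lambda$, $x$, and $v$ on its own group, and a *pending input*, initially zero. To *flush* $\nu$, do the following.

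1. Apply its pending input to its recorded values, add the induced inputs to the pending inputs of its children, and reset its own pending input to zero.
2. Flush each child whose quadratic form exceeds $\alpha^2$ at its pending input.
3. Multiply or divide each approximation in the group $\nu$ by $1+\eta$ until it is within that factor of the recorded value. Recompute the data stored at $\nu$.

A step is performed by giving the root the input $t$ and flushing it.

Approximations in $J_\nu$ change only while $\nu$ is being flushed, when its pending input and those of its ancestors are zero. By linearity, the true value of a variable is thus its recorded value plus the effects of the pending inputs at its node and its ancestors. After a step, each of these at most $H$ effects is at most $\alpha$ relative to the approximation. Since $H\alpha=\eta$, this proves (3.2). A step changes each value by at most $3\alpha$ on the same scale, so item 3 takes $O(1)$ operations.

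Consider a node $\nu$ other than the root. By the triangle inequality, it is flushed only if the norms $\|(\xi,\zeta)|_{J_\nu}\|$ of the steps since its previous flush sum to more than $\alpha$. The intervals at depth $j$ are disjoint and number at most $2^j$. For one step, the sum of their norms is at most $3\alpha2^{j/2}$ by the Cauchy–Schwarz inequality. Summing over the depths, the number of flushes is $O(\sqrt m)$ times the number of steps. By Lemma 3.1, this is $O(mH)$.

The number $t$ is found by $O(H)$ halvings and comparisons of squares, which costs $O(\sqrt m\,H^2)=O(mH)$ per stage. At the end of the stage we flush every node, change $\mu$, and rebuild the stored data in $O(m)$ operations. □

PROPOSITION 3.3. *For $0<\varepsilon\le\delta$, a point within $\varepsilon$ of the solution of the block problem can be computed in $O(m\log^2(2m)\log(2m\kappa\delta/\varepsilon))$ operations.*

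*Proof.* By (3.1), it is enough to reach $4m\kappa\mu\le\varepsilon^2$. This takes $O(p\log(2m\kappa\delta/\varepsilon))$ stages. Now apply Lemma 3.2. □

The main result follows.

THEOREM 3.4. *Fix $N$, and let $A$ be given in the form* (1.1) *with ratio bound $\Gamma$. For all $y_0$, $f$, $l$, and $u$, the algorithm computes the exact solution of* (1.2)*. Its expected number of operations is $O(q\log^3q\,\log(q\Gamma))$, with a constant that depends only on $N$.*

*Proof.* Every test has $\delta/\varepsilon=\kappa^{10}$. By Proposition 3.3, testing a block $B$ costs $O(|B|\log^2q\,\log\kappa)$, and $\log\kappa=O(\log(q\Gamma))$. Theorem 2.9 now gives the bound for computing $\lambda^*$. Forming $G$, $d$, and $y_0-A^{\mathrm T}\lambda^*$ takes $O(q)$ operations. □

We turn to regression. The consecutive $N$th divided differences of $g=(g(t_1),\ldots,g(t_q))^{\mathrm T}$ form the vector $Tg$, where
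$$T=D_N\Delta\cdots D_1\Delta,\qquad D_k=\operatorname{diag}\bigl((t_{i+k}-t_i)^{-1}\bigr)_{i=1}^{q-k}.$$
The function $g$ is $N$-convex if and only if $Tg\ge0$. Given weights $\beta_i>0$, put
$$\Gamma=\max\left\{\frac{\max_i(t_{i+1}-t_i)}{\min_i(t_{i+1}-t_i)},\ \frac{\max_i\beta_i}{\min_i\beta_i}\right\}. \tag{3.5}$$

COROLLARY 3.5. *Fix $N$, and let $\Gamma$ be as in* (3.5)*. For any data $g_0\in\Re^q$ and any penalties $\pi_i\ge0$, each of the problems*
$$\min_{Tg\ge0}\ \sum_{i=1}^q\beta_i(g_i-g_{0,i})^2,\qquad\qquad\min_g\ \tfrac12\sum_{i=1}^q\beta_i(g_i-g_{0,i})^2+\sum_{i=1}^n\pi_i|(Tg)_i|$$
*can be solved exactly in an expected number $O(q\log^3q\,\log(q\Gamma))$ of operations. For equally spaced points and equal weights, this is $O(q\log^4q)$.*

*Proof.* Let $D_0=\operatorname{diag}(\beta_i^{-1/2})$, $g=D_0y$, $A=TD_0$, and $f=0$. The entries of each $D_k$ have ratio at most $\Gamma$. Apply Theorem 3.4 with the intervals $(-\infty,0]$ for the first problem and $[-\pi_i,\pi_i]$ for the second. No square roots are needed, since $G=TD_0^2T^{\mathrm T}$, $d=-Tg_0$, and the solution is $g_0-D_0^2T^{\mathrm T}\lambda^*$. □

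The count $O(q\log^4q)$ also holds on average for equal weights and points drawn independently from a fixed bounded density on a bounded interval, with a constant that then depends on the density as well. In that case the smallest gap is less than $x$ with probability $O(q^2x)$, so the expectation of $\log\Gamma$ is $O(\log q)$. In every case the exact solution gives the set of active constraints, including those with zero multiplier, in $O(q)$ further operations.

Any algorithm must read the data, so for fixed $N$ and polynomially bounded $\Gamma$ these counts are optimal up to the factor $\log^4q$. They are counts of exact arithmetic operations, as is the linear bound for isotone regression, and are not bounds on bit operations. The constants were chosen to shorten the proofs, and we have not tested the method in floating point arithmetic. We do not know whether the random shift or the dependence on $\Gamma$ can be removed while keeping a nearly linear bound.
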